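\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Stability of polynomial coefficients and finite difference weights for real nodes in bit-reversed order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rounding errors made in forming the coefficients of $(x-a_1)\cdots(x-a_n)$, where the $a_i$ are real numbers of arbitrary sign and spacing. If the $a_i$ are sorted and then permuted by bit reversal, we prove that multiplying in one factor at a time is stable coefficient by coefficient: the error in each coefficient is at most a polynomial in $n$ times the unit roundoff times the absolute condition number of that coefficient. With the same ordering, we prove the corresponding bound for finite difference weights of every order on every real grid, computed by Fornberg's algorithm, by partial products, or by composite deflation. The last method gives an entrywise stable inverse of any nonsingular real Vandermonde matrix in $O(n^2)$ operations. The bounds hold in the standard model of floating point arithmetic once the unit roundoff is below an inverse polynomial in $n$. In the worst case allowed by that model, the monotone orderings, the orderings by modulus, and the Leja ordering all lose an exponential factor.
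\end{abstract}

\section{Introduction}

Let $a_1,\dots,a_n$ be real and let $p(x)=(x-a_1)\cdots(x-a_n)=\sum p_mx^m$. The coefficients $p_m$, which are the elementary symmetric functions of the $a_i$ up to sign, are normally found by starting from the polynomial $1$ and applying the update
\begin{equation}\label{eq:update}
c_m\leftarrow c_{m-1}-a_kc_m\qquad\text{(simultaneously for all $m$)}
\end{equation}
for $k=1,\dots,n$. The same update is at the core of the algorithms for finite difference weights. Given distinct grid points $x_1,\dots,x_n$ and a point $\xi$, put $a_i=x_i-\xi$. The weight at $x_j$ for the $m$-th derivative at $\xi$ is
\begin{equation}\label{eq:weight}
w_{j,m}=\frac{m!\,g_m}{D_j},\qquad g(x)=\frac{p(x)}{x-a_j}=\sum g_mx^m,\qquad D_j=\prod_{i\ne j}(x_j-x_i).
\end{equation}
For $\xi=0$, the numbers $w_{j,m}/m!$ are the entries of the inverse of the Vandermonde matrix $(x_j^m)$.

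Navarrete and Viswanath \cite{NV} showed that obtaining $g$ from $p$ by deflation in a fixed direction can be disastrous, and traced the failure of a well-known method for spectral differentiation matrices to this step. They point to the method of partial products of Sadiq and Viswanath \cite{SV}, which uses multiplications only, as the remedy. The evidence in \cite{SV} for the accuracy of that method, and of Fornberg's algorithm \cite{Fornberg}, is experimental. Here we ask whether these methods are in fact stable.

When the $a_i$ have both signs, small relative error is too much to ask for. In the standard model of rounding it cannot be had even for $a_1+a_2+a_3$ \cite{DDH}. The appropriate yardstick for a quantity $F(a_1,\dots,a_n)$ is its absolute condition number
\begin{equation}\label{eq:kappa}
\kappa(F)=|F|+\sum_{i=1}^n\Bigl|a_i\frac{\partial F}{\partial a_i}\Bigr|.
\end{equation}
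With $u$ the unit roundoff, $u\kappa(F)$ is to first order the largest error that can come from rounding the data and the answer. As in \cite{NV}, an algorithm counts as stable if its error exceeds this by no more than a polynomial factor in $n$.

The known bounds fall far short of this. The usual analysis of \eqref{eq:update} bounds the error in $p_m$ by about $2nu$ times the corresponding coefficient of $\prod(x+|a_i|)$; see Rehman and Ipsen \cite{RI}. That is enough if the $a_i$ have one sign, which is also the setting of the accuracy results for Vandermonde systems \cite[Chapter 22]{Higham}. For $p=(x^2-1)^{n/2}$ the bound is roughly $2^nu$ in the middle coefficients, whereas $\kappa(p_m)=O(n2^{n/2})$. Compensated arithmetic \cite{JGBY} replaces $u$ by $u^2$ in this bound but leaves the exponential factor.

Practitioners know that the order of the factors matters. Good orderings of Chebyshev points go back to Lebedev and Finogenov \cite{LF}, and Fischer and Reichel \cite{FR} used the van der Corput sequence for the purpose. Calvetti and Reichel \cite{CR} advocate the Leja ordering for \eqref{eq:update}, Gohberg and Olshevsky \cite{GO} report very accurate Vandermonde inverses with it, and bit reversal is used for Chebyshev grids in \cite{SV}. As far as we know, no ordering has been proved stable for general real data.

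We prove that sorting followed by bit reversal is stable for all real data. There is an absolute constant $C$ such that, with this ordering and $Cn^4u\le1$,
\[
|\hat p_m-p_m|\le Cn^{11/2}u\,\kappa(p_m),\qquad
|\hat w_{j,m}-w_{j,m}|\le Cn^{7}u\,\kappa(w_{j,m})
\]
for all $j$ and $m$, where hats denote computed values (Theorem \ref{thm:main}). The second bound holds for Fornberg's algorithm and for partial products. It also holds if $g$ is deflated from $p$ by the composite rule of Peters and Wilkinson \cite{PW}, which yields all $n^2$ weights in $O(n^2)$ operations. The exponents are not optimized, and the constant given by the proof is large. The point is that they do not depend on the grid.

Section 2 contains two inequalities for polynomials with real roots. The first says that, in bit-reversed order, the maximum modulus of a product on a circle centered at the origin is nearly the product of the maximum moduli of two complementary blocks of factors. The second says that three consecutive coefficients control Cauchy's bound for the middle one. For nonnegative coefficients, bounds of the second kind are the capacity inequalities of Gurvits \cite{Gurvits}, and we borrow his device of repeated differentiation. For roots of both signs, the closest result we know is Tao's inequality \cite{Tao}, which bounds the later symmetric means by two consecutive ones.

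In Section 3, the first inequality is used to bound the rounding errors by Cauchy's bound, and the second to bound Cauchy's bound by $\kappa$. The section ends with a grid on which the customary orderings, Leja's included, are exponentially unstable under worst-case rounding.

\section{Products of real linear factors}

We use the standard model \cite{Higham}: every arithmetic operation returns its exact result times $1+\delta$, with $|\delta|\le u$, and there is no overflow or underflow. The symbol $\theta_k$ denotes a relative error accumulated over at most $k$ operations, so that $|\theta_k|\le\gamma_k=ku/(1-ku)$. The letter $C$ denotes an absolute constant, not always the same one. In a hypothesis such as $Cn^4u\le1$ it is understood to be large enough.

The coefficient of $x^m$ in a polynomial $f$ is written $f_m$ or $[f]_m$. For $r>0$ let
\[
\|f\|_r=\max_{|x|=r}|f(x)|,\qquad
\|f\|_{2,r}=\Bigl(\sum_m|f_m|^2r^{2m}\Bigr)^{1/2},\qquad
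M_m(f)=\inf_{r>0}r^{-m}\|f\|_r .
\]
Thus $M_m(f)$ is Cauchy's bound for $|f_m|$ at the best radius, a quantity whose role in numerical differentiation was studied by Bornemann \cite{Bornemann}. If $\deg f\le n$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\begin{gathered}
|f_m|r^m\le\|f\|_{2,r}\le\|f\|_r\le\sqrt{n+1}\,\|f\|_{2,r},\\
\|fh\|_{2,r}\le\|f\|_{2,r}\|h\|_r,\qquad
|[fh]_m|r^m\le\|f\|_{2,r}\|h\|_{2,r}.
\end{gathered}
\end{equation}
A polynomial is called real-rooted if it is a product of real polynomials of degree at most one. For a set $S$ of indices we write $P_S=\prod_{i\in S}(x-a_i)$.

\subsection{Two points on a circle}

If $a$ is real and $|z|=r$, then $|z-a|^2=r^2+a^2-2a\Re z$ is an affine function of $\Re z$. Given $|z|=|w|=r$ and $0\le t\le1$, choose $\zeta$ on the same circle with $\Re\zeta=t\Re z+(1-t)\Re w$. Then
\begin{equation}\label{eq:mix}
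|\zeta-a|^2=t|z-a|^2+(1-t)|w-a|^2\qquad\text{for every real $a$.}
\end{equation}
One point $\zeta$ serves for all the roots at once.

As a first application, let $g$ be real-rooted of degree $d-1$ and let $a$ be real. Take $z=\pm r$ with $|z-a|=r+|a|$, take $w$ with $|g(w)|=\|g\|_r$, and put $t=1/d$. By \eqref{eq:mix}, $|(\zeta-a)g(\zeta)|^2\ge t(1-t)^{d-1}(r+|a|)^2\|g\|_r^2$. Since $(1-1/d)^{d-1}\ge1/e$,
\begin{equation}\label{eq:onefactor}
\|(x-a)g\|_r\le(r+|a|)\,\|g\|_r\le\sqrt{ed}\,\|(x-a)g\|_r .
\end{equation}

Next let $|z|=r$ and $\epsilon>0$, and choose $\zeta$ on the circle with $\Re\zeta=\Re z/(1+\epsilon)$. Then $(1+\epsilon)|\zeta-a|^2=|z-a|^2+\epsilon(r^2+a^2)$, and so
\[
(|z-a|+\epsilon|a|)^2\le(1+\epsilon)(|z-a|^2+\epsilon a^2)\le(1+\epsilon)^2|\zeta-a|^2 .
\]
Multiplying over the roots of $p$, we get
\begin{equation}\label{eq:perturb}
\prod_{i=1}^n\bigl(|z-a_i|+\epsilon|a_i|\bigr)\le(1+\epsilon)^n\|p\|_r .
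\end{equation}
If we keep only the terms linear in $\epsilon$ on the left and set $\epsilon=1/n$, this becomes
\begin{equation}\label{eq:deriv}
\sum_{i=1}^n\Bigl|a_i\frac{\partial p(z)}{\partial a_i}\Bigr|\le en\|p\|_r\qquad(|z|=r).
\end{equation}

\subsection{Growth in bit-reversed order}

Let $v_i\in[0,1)$ be obtained by reflecting the binary digits of $i-1$ about the binary point. This is the van der Corput sequence $0,\frac12,\frac14,\frac34,\frac18,\dots$. We say that $a_1,\dots,a_n$ are in \emph{bit-reversed order} if
\[
v_i<v_j\quad\text{implies}\quad a_i\le a_j .
\]
Any real list can be put in this order by giving the $i$-th place to the entry whose rank is that of $v_i$ among $v_1,\dots,v_n$. For $n$ a power of $2$, this is the usual bit reversal of the sorted list. Subtracting $\xi$ from all entries preserves the order.

A \emph{block} is a set of consecutive indices. We need a local form of the classical discrepancy estimate for the $v_i$. Let $B$ be a block of $l\ge1$ indices, let $I$ be an arc of length $\lambda$ in the circle $\mathbb R/\mathbb Z$, and let $B(I)$ be the number of $i\in B$ with $v_i\in I$. The half-open dyadic interval of length $2^{-k}$ that contains $v_i$ is determined, bijectively, by $i$ modulo $2^k$. Hence $|B(J)-l|J||\le1$ for every dyadic interval $J$, and $B(J)\le1$ if $|J|\le1/l$.

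Call the dyadic intervals of length $h$ cells, where $1/(2l)<h\le1/l$. The arc $I$ consists of whole cells and at most two parts of cells. Therefore
\begin{equation}\label{eq:disc1}
B(I)\le2l\lambda+2 .
\end{equation}
The whole cells combine into maximal dyadic intervals, at most two of each length, and at most $\log_2(1+2\lambda/h)$ lengths occur. Each of these intervals, and each part of a cell, contributes at most $1$ to $|B(I)-l\lambda|$. So $|B(I)-l\lambda|\le2+3\log(1+4l\lambda)$. Because $1+4y\le(1+\epsilon y/3)(12/\epsilon)$ for $0<\epsilon\le1$ and $y\ge0$, it follows that
\begin{equation}\label{eq:disc2}
|B(I)-l\lambda|\le\epsilon l\lambda+\Delta(\epsilon),\qquad\Delta(\epsilon)=2+3\log(12/\epsilon).
\end{equation}

Now assume that the $a_i$ are in bit-reversed order, and let $S$ and $R$ be disjoint blocks with $k\ge1$ and $l\ge1$ elements. Our aim is to compare $\|P_S\|_r\|P_R\|_r$ with $\|P_SP_R\|_r$. Let $|P_S|$ and $|P_R|$ attain their maxima on the circle at $z$ and $w$. If $\Re z=\Re w$, the two quantities are equal. Otherwise put $t=k/(k+l)$ and take $\zeta$ as in \eqref{eq:mix}. It is not real, and we may define
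\[
\pi_i=\frac{t|z-a_i|^2}{|\zeta-a_i|^2},\qquad\text{so that}\qquad
1-\pi_i=\frac{(1-t)|w-a_i|^2}{|\zeta-a_i|^2}.
\]
Here $0\le\pi_i\le1$, with $\pi_i>0$ on $S$ and $\pi_i<1$ on $R$. We have
\begin{equation}\label{eq:LR}
\left(\frac{\|P_S\|_r\|P_R\|_r}{\|P_SP_R\|_r}\right)^2\le
\frac{|P_S(z)P_R(w)|^2}{|P_S(\zeta)P_R(\zeta)|^2}
=\prod_{i\in S}\frac{\pi_i}{t}\prod_{i\in R}\frac{1-\pi_i}{1-t}=:\Lambda .
\end{equation}

For fixed $s$, the condition $\pi_i>s$ is an inequality of degree at most two in $a_i$. Its solutions form an interval or the complement of an interval. By the definition of the ordering, there is an arc $I_s$ such that $\pi_i>s$ exactly when $v_i\in I_s$. In the same way, $\pi_i<s$ corresponds to an arc $I'_s$. Writing each logarithm in $\log\Lambda$ as an integral from $t$ to $\pi_i$, we obtain
\[
\log\Lambda=\int_t^1\Bigl(\frac{S(I_s)}{s}-\frac{R(I_s)}{1-s}\Bigr)ds
+\int_0^t\Bigl(\frac{R(I'_s)}{1-s}-\frac{S(I'_s)}{s}\Bigr)ds .
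\]
Call the first integral $J$. With $\omega=k/l$ and the substitution $s/(1-s)=\omega y$,
\[
J=\int_1^\infty\frac{S(I_s)-\omega y\,R(I_s)}{y(1+\omega y)}\,dy .
\]
Let $\lambda$ be the length of $I_s$. For $1<y\le4$, use \eqref{eq:disc2} with $\epsilon=(y-1)/(y+1)$, for which $1+\epsilon=y(1-\epsilon)$. The terms containing $\lambda$ cancel, and
\[
S(I_s)-\omega yR(I_s)\le(1+\omega y)\,\Delta\Bigl(\frac{y-1}{y+1}\Bigr).
\]
This range contributes at most an absolute constant to $J$, because the singularity at $y=1$ is logarithmic. For $y\ge4$, use \eqref{eq:disc1} for $S$ and \eqref{eq:disc2} with $\epsilon=1/2$ for $R$:
\[
S(I_s)-\omega yR(I_s)\le2k\lambda+2-4\omega\bigl(l\lambda/2-\Delta(1/2)\bigr)=2+4\omega\Delta(1/2).
\]
Since $\int_1^\infty dy/(y(1+\omega y))=\log(1/t)\le1/\omega$, we conclude that $J\le2\log(1/t)+C$.

The change of variable $s\to1-s$ turns the second integral into the first with $S$ and $R$ interchanged. It is therefore at most $2\log(1/(1-t))+C$. Thus $\Lambda\le C/(t(1-t))^2$, and \eqref{eq:LR} yields the following theorem.

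\begin{thm}\label{thm:growth}
Let the real numbers $a_1,\dots,a_n$ be in bit-reversed order. If $S$ and $R$ are disjoint blocks with $k\ge1$ and $l\ge1$ elements, then for every $r>0$
\[
\|P_S\|_r\|P_R\|_r\le C\,\frac{(k+l)^2}{kl}\,\|P_{S\cup R}\|_r\le Cn\,\|P_{S\cup R}\|_r .
\]
\end{thm}

One index may be removed at the cost of a factor $\sqrt{en}$. If $j\in S$, the two halves of \eqref{eq:onefactor} give
\begin{equation}\label{eq:omit}
\|P_{S\setminus j}\|_r\|P_R\|_r\le\frac{\sqrt{en}}{r+|a_j|}\,Cn\|P_{S\cup R}\|_r\le Cn^{3/2}\|P_{(S\cup R)\setminus j}\|_r .
\end{equation}

\subsection{Connection to Cauchy's bound}

A coefficient of a real-rooted polynomial can vanish while Cauchy's bound for it is large. We show that the coefficient and its two neighbors together always control that bound.

Let $f=\prod_{i=1}^n(\alpha_ix+\beta_i)$ be real-rooted and not identically zero, where some $\alpha_i$ may vanish. In terms of $\rho=|x|^2$ and $\sigma=\Re x$,
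\[
|f(x)|^{2/n}=\prod_{i=1}^n\bigl(\alpha_i^2\rho+2\alpha_i\beta_i\sigma+\beta_i^2\bigr)^{1/n}.
\]
This is a geometric mean of nonnegative affine functions on the convex set $\sigma^2\le\rho$, so it is concave there. Maximizing over $\sigma$ preserves concavity. Hence $\Phi(\rho)=\|f\|_{\sqrt\rho}^{2/n}$ is concave for $\rho>0$.

Let $t\Phi(1)$ be the right derivative of $\Phi$ at $1$. Then $0<\Phi(\rho)\le\Phi(1)(1-t+t\rho)$ for all $\rho>0$, which forces $0\le t\le1$. The right derivative of $\|f\|_r$ at $r=1$ equals $nt\|f\|_1$ and cannot exceed $\|f'\|_1$. For $2\le m<n$ we deduce that
\begin{align*}
M_m(f)^2&\le\|f\|_1^2\inf_{\rho>0}\frac{(1-t+t\rho)^n}{\rho^m}
=\|f\|_1^2\,\frac{n^n\,t^m(1-t)^{n-m}}{m^m(n-m)^{n-m}}\\
&\le\|f'\|_1^2\,\frac{n^{n-2}\,t^{m-2}(1-t)^{n-m}}{m^m(n-m)^{n-m}}
\le\frac{\|f'\|_1^2}{m^2}\,\frac{\psi(m)}{\psi(n)},
\end{align*}
where $\psi(k)=(1-2/k)^{k-2}$ and $\psi(2)=1$. In the last step, the maximum over $t$ is at $t=(m-2)/(n-2)$. Applying this to $f(rx)$ and taking the infimum over $r$, we find
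\begin{equation}\label{eq:step}
M_m(f)\le\frac1m\sqrt{\frac{\psi(m)}{\psi(n)}}\;M_{m-1}(f')\qquad(2\le m<n).
\end{equation}
This holds trivially for $f=0$. It can be iterated, because $f'$ is real-rooted by Rolle's theorem.

For $k\ge3$ we have $2/(k-1)\le\log(k/(k-2))\le2/(k-2)$. So $e^{-2}\le\psi(k)\le e^{-2+2/(k-1)}$ for all $k\ge2$, and the square root in \eqref{eq:step} is at most $e^{1/(m-1)}$. Now let $0<m<n$. After $m-1$ applications of \eqref{eq:step},
\[
M_m(f)\le\frac{em}{m!}\,M_1\bigl(f^{(m-1)}\bigr).
\]
Put $d=n-m+1$ and $h(x)=x^df^{(m-1)}(1/x)$. Then $h$ is real-rooted of degree at most $d$, and $M_1(f^{(m-1)})=M_{d-1}(h)$. Apply \eqref{eq:step} to $h$ and its derivatives, with $(m,n)$ replaced by $(k,k+1)$ for $k=d-1,\dots,2$. The square roots telescope to $\sqrt{\psi(2)/\psi(d)}\le e$, so
\[
M_m(f)\le e^2m\,M_1(q),\qquad
q=\frac{h^{(d-2)}}{m!\,(d-1)!}=\frac{d}{2m}f_{m-1}x^2+f_mx+\frac{m+1}{2(d-1)}f_{m+1}.
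\]
For any quadratic, $M_1(q)\le|q_1|+2\sqrt{|q_0q_2|}$. Since $d(m+1)\le4m(d-1)$, we have proved the second inequality.

\begin{thm}\label{thm:cap}
If $f$ is real-rooted of degree at most $n$ and $0<m<n$, then
\[
|f_m|\le M_m(f)\le e^2m\Bigl(|f_m|+2\sqrt{|f_{m-1}f_{m+1}|}\Bigr).
\]
\end{thm}

\section{Error bounds and numerical stability}

We first bound the rounding errors in terms of $M_m$, for the product and then for the weights. After that we compare $M_m$ with the condition number \eqref{eq:kappa}.

\subsection{Rounding error analysis}

Let $b_1,\dots,b_d$ be real and $B_k=(x-b_1)\cdots(x-b_k)$. We say that this list has \emph{growth} at most $G$ if
\[
\|B_k\|_r\,\|B_l/B_k\|_r\le G\,\|B_l\|_r\qquad\text{for $1\le k\le l\le d$ and all $r>0$.}
\]
By Theorem \ref{thm:growth}, any block of a bit-reversed list, read in either direction, has growth at most $Cn$. By \eqref{eq:omit}, a bit-reversed list with one entry left out has growth at most $Cn^{3/2}$.

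Suppose that $F_0=1$ and that, for $k=1,\dots,d$,
\begin{equation}\label{eq:inexact}
F_k=(x-b_k)F_{k-1}+E_k,\qquad
|[E_k]_m|\le\epsilon\bigl(|[F_{k-1}]_{m-1}|+|b_k|\,|[F_{k-1}]_m|\bigr).
\end{equation}
We claim that if $\eta=4d^{3/2}G\epsilon\le1$, then
\begin{equation}\label{eq:claim}
\|F_l-B_l\|_{2,r}\le\eta\,\|B_l\|_r\qquad\text{for $0\le l\le d$ and all $r>0$.}
\end{equation}
Assume this for indices below $l$. For $k\le l$ we then have $\|F_{k-1}\|_{2,r}\le2\|B_{k-1}\|_r$, and \eqref{eq:onefactor} gives
\[
\|E_k\|_{2,r}\le\epsilon(r+|b_k|)\|F_{k-1}\|_{2,r}\le2\epsilon\sqrt{ed}\,\|B_k\|_r .
\]
The error is exactly $F_l-B_l=\sum_{k\le l}E_k\,B_l/B_k$. By \eqref{eq:norms}, its norm is at most $2\sqrt e\,d^{3/2}G\epsilon\|B_l\|_r$. This completes the induction.

The update \eqref{eq:update} in floating point arithmetic satisfies \eqref{eq:inexact} with $\epsilon=\gamma_3$, even if $a_k$ is itself the rounded result of a subtraction $x_k-\xi$. We arrive at the following bound.

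\begin{thm}\label{thm:product}
Let the real numbers $a_1,\dots,a_n$ be in bit-reversed order, and let $Cn^{5/2}u\le1$. The polynomial $\hat p$ computed by \eqref{eq:update} satisfies $\|\hat p-p\|_{2,r}\le Cn^{5/2}u\|p\|_r$ for every $r>0$. In particular,
\[
|\hat p_m-p_m|\le Cn^{5/2}u\,M_m(p)\qquad(0\le m\le n).
\]
\end{thm}

The same argument bears on a question raised in \cite{NV}, namely whether deflation keeps a root finder from reproducing the symmetric functions of the roots. Suppose that a root finder reduces a monic polynomial $H_0$ through quotients $H_1,\dots,H_n=1$, removing real approximate roots $a_1,\dots,a_n$. Suppose that each step is locally accurate, in the sense that
\[
\bigl|[H_{k-1}-(x-a_k)H_k]_m\bigr|\le\epsilon\bigl(|[H_k]_{m-1}|+|a_k|\,|[H_k]_m|\bigr).
\]
Read backward, this is \eqref{eq:inexact}. So if the roots are removed in bit-reversed order and $Cn^{5/2}\epsilon\le1$, the $m$-th coefficients of $H_0$ and $p=\prod(x-a_k)$ differ by at most $Cn^{5/2}\epsilon M_m(p)$. We do not address how to steer a root finder to that order.

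\subsection{Finite difference weights}

Let the grid points be in bit-reversed order and let $Cn^4u\le1$. Fix $j$, and let $g$ and $D_j$ be as in \eqref{eq:weight}. Differences of grid points are formed directly from the $x_i$, so that $D_j$ is computed with relative error $\theta_{2n}$. We treat three methods. The first two are usually truncated at the highest derivative wanted, which does not affect the lower coefficients.

\emph{Fornberg's algorithm} \cite{Fornberg} builds the weights $w^{(k)}_{j,m}$ of the grid $x_1,\dots,x_k$. It starts from $w^{(1)}_{1,0}=1$ and uses
\[
w^{(k)}_{j,m}=\frac{m\,w^{(k-1)}_{j,m-1}-a_k\,w^{(k-1)}_{j,m}}{x_j-x_k}\quad(j<k),\qquad
w^{(k)}_{k,m}=\frac{\beta_{k-1}}{\beta_k}\Bigl(m\,w^{(k-1)}_{k-1,m-1}-a_{k-1}w^{(k-1)}_{k-1,m}\Bigr),
\]
where $\beta_k=\prod_{i<k}(x_k-x_i)$. The final weights at $x_j$ come from the chain $w^{(1)}_1,\dots,w^{(j)}_j,w^{(j+1)}_j,\dots,w^{(n)}_j$. Each link multiplies the polynomial $\sum_mw_mx^m/m!$ by one factor $x-a_i$, $i\ne j$, and by a scalar that does not depend on $m$. After the computed scalars are divided out, the chain satisfies \eqref{eq:inexact} with $\epsilon=\gamma_4$ for the list with $a_j$ left out. By \eqref{eq:claim}, it produces $g_m$ with error at most $Cn^3uM_m(g)$. The product of the computed scalars is $1/D_j$ up to a relative error $Cn^2u$.

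\emph{The method of partial products} \cite{SV} forms $L=P_{\{1,\dots,j-1\}}$ by \eqref{eq:update}, forms $R=P_{\{j+1,\dots,n\}}$ in the same way from the other end of the list, and convolves their coefficients. By \eqref{eq:claim}, $\|\hat L-L\|_{2,r}\le Cn^{5/2}u\|L\|_r$, and likewise for $R$. The convolution adds an error of at most $\gamma_n\sum_i|\hat L_i||\hat R_{m-i}|$. Using \eqref{eq:norms} and then Theorem \ref{thm:growth}, we get
\[
r^m|\hat g_m-g_m|\le Cn^{5/2}u\,\|L\|_r\|R\|_r\le Cn^{7/2}u\,\|g\|_r
\]
for every $r>0$.

\emph{Composite deflation} \cite{PW} computes $\hat p$ once and divides it by $x-a$, where $a=a_j$. If $a=0$, the coefficients are merely shifted and Theorem \ref{thm:product} applies. Otherwise, choose $s$ so that $|\hat p_s||a|^s$ is within a factor $2$ of $\max_i|\hat p_i||a|^i$. Then use
\[
g_m=(g_{m-1}-p_m)/a\quad\text{for $m=0,\dots,s-1$},\qquad
g_m=p_{m+1}+ag_{m+1}\quad\text{for $m=n-1,\dots,s$},
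\]
starting from $g_{-1}=g_n=0$. These recurrences evaluate the two formulas
\[
g_m=-\sum_{i\le m}p_ia^{i-m-1},\qquad g_m=\sum_{i>m}p_ia^{i-m-1}.
\]
In the computed values, each $p_i$ is replaced by $\hat p_i(1+\theta_{3n})$. Put $d_i=|\hat p_i-p_i|+\gamma_{3n}|\hat p_i|$. By Theorem \ref{thm:product}, $\sum d_i^2r^{2i}\le\eta^2\|p\|_r^2$ for all $r$, with $\eta=Cn^{5/2}u$. The error in $g_m$ is at most $\sum d_i|a|^{i-m-1}$, summed over $i\le m$ if $m<s$ and over $i>m$ if $m\ge s$.

Call $r$ favorable if $m<s$ and $r\le|a|$, or if $m\ge s$ and $r\ge|a|$. For favorable $r$, every term of the relevant sum has $|a|^{i-m-1}\le r^{i-m}/\max(r,|a|)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fav}
|\hat g_m-g_m|\le\sqrt n\,\eta\,\frac{r^{-m}\|p\|_r}{\max(r,|a|)} .
\end{equation}
If $r$ is not favorable, we use \eqref{eq:fav} at the radius $|a|$, which always is. Since $\sqrt{n+1}\,\eta\le1/2$, we have $\|p\|_{|a|}\le2\|\hat p\|_{|a|}\le4(n+1)|\hat p_s||a|^s$. For unfavorable $r$ we also have $|a|^{s-m-1}\le r^{s-m}/\max(r,|a|)$, and $|\hat p_s|r^s\le2\|p\|_r$. Therefore \eqref{eq:fav} holds for all $r>0$ with an additional factor $8(n+1)$. Finally $\|p\|_r\le2\max(r,|a|)\|g\|_r$, which gives $|\hat g_m-g_m|\le Cn^4u\,M_m(g)$.

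In the last two methods, scaling by $m!/D_j$ adds a relative error of at most $Cnu$. As $|g_m|\le M_m(g)$, the three analyses may be summarized as follows.

\begin{thm}\label{thm:weights}
Let the distinct real grid points $x_1,\dots,x_n$ be in bit-reversed order, let $\xi$ be real, and let $Cn^4u\le1$. Fornberg's algorithm, the method of partial products, and composite deflation each satisfy
\[
|\hat w_{j,m}-w_{j,m}|\le Cn^4u\,\frac{m!\,M_m(g)}{|D_j|}\qquad(1\le j\le n,\ 0\le m<n),
\]
where $g=p/(x-a_j)$.
\end{thm}

\subsection{Condition analysis and numerical stability}

Cauchy's integral formula and \eqref{eq:deriv} show that $\kappa(p_m)\le(1+en)M_m(p)$. Stability requires an inequality in the other direction, and a single perturbation turns out to be enough. Replace every $a_i$ by $a_i+\tau|a_i|$, and let a dot denote the derivative with respect to $\tau$ at $0$:
\[
\dot F=\sum_i|a_i|\frac{\partial F}{\partial a_i},\qquad |F|+|\dot F|\le\kappa(F).
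\]
We will prove that, for real $a_i$ in any order and $0\le m\le n$,
\begin{equation}\label{eq:lower}
M_m(p)\le Cn^2\bigl(|\dot p_m|+n|p_m|\bigr).
\end{equation}

Roots at zero only shift the index $m$, and $M_m(p)=0$ if $m$ is less than their number. So we may assume that no $a_i$ is zero. We may also assume $0<m<n$, since $M_m(p)=|p_m|$ for $m=0$ and $m=n$. The infimum that defines $M=M_m(p)$ is then attained. Both sides of \eqref{eq:lower} are homogeneous of degree $n-m$ in the roots, and we scale the roots so that it is attained at $r=1$. Thus $M=\|p\|_1$. There are two cases, according to the size of
\[
V=\sum_{i=1}^n\frac{|a_i|}{1+a_i^2}.
\]

Suppose first that $V<1/8$. Let $k$ be the number of roots with $|a_i|\le1$. Then $p=Ax^k\prod_i(1-b_ix^{\pm1})$, where $|b_i|=\min(|a_i|,1/|a_i|)$ and $\sum|b_i|\le2V<1/4$. By Jensen's formula, $M\ge|A|$. On the other hand, $\|p\|_r\le e^{1/2}|A|r^k$ for $r=2$ and for $r=1/2$. If $k\ne m$, one of these radii would give $M\le e^{1/2}|A|/2<|A|$. Hence $k=m$. Expanding the product gives $|p_m-A|\le(e^{1/4}-1)|A|$ and $M\le e^{1/4}|A|$. So $M\le2|p_m|$, and \eqref{eq:lower} holds.

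Now suppose that $V\ge1/8$. By Newton's inequalities \cite[Section 2.22]{HLP},
\[
T_k(f):=f_k^2-f_{k-1}f_{k+1}\ge0
\]
for every real-rooted $f$ and every integer $k$. Fix $i$ and let $h=p/(x-a_i)=-\partial p/\partial a_i$. The function $Q(a)=T_m((x-a)h)$ is a quadratic in $a$ with constant term $T_{m-1}(h)$ and leading coefficient $T_m(h)$. It is nonnegative for all real $a$. Consequently
\[
T_m(p)=Q(a_i)\le Q(a_i)+a_i^2Q(-1/a_i)=(1+a_i^2)\bigl(T_{m-1}(h)+T_m(h)\bigr).
\]
From $p_k=h_{k-1}-a_ih_k$ we also have
\[
T_{m-1}(h)=p_mh_{m-1}-p_{m-1}h_m,\qquad T_m(h)=p_{m+1}h_m-p_mh_{m+1}.
\]
Multiply the inequality by $|a_i|/(1+a_i^2)$ and sum over $i$. The sum of the polynomials $|a_i|h$ is $-\dot p$, so
\[
V\,T_m(p)\le(p_{m-1}-p_{m+1})\dot p_m+p_m(\dot p_{m+1}-\dot p_{m-1}).
\]
Every coefficient of $p$ is at most $M$ in modulus. By \eqref{eq:deriv}, every coefficient of $\dot p$ is at most $enM$. Thus $T_m(p)\le16M(|\dot p_m|+en|p_m|)$. Since $|p_{m-1}p_{m+1}|\le p_m^2+T_m(p)$, Theorem \ref{thm:cap} gives
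\[
M^2\le9e^4n^2\bigl(p_m^2+T_m(p)\bigr)\le Cn^2M\bigl(|\dot p_m|+n|p_m|\bigr).
\]
This proves \eqref{eq:lower}.

For a weight $w=w_{j,m}$, we must rule out cancellation between the sensitivities of the numerator and the denominator in \eqref{eq:weight}. Because $\bigl||a_j|-|a_i|\bigr|\le|a_j-a_i|$, our perturbation changes every gap by a relative amount of at most $|\tau|$. Hence $|\dot D_j|\le n|D_j|$. Differentiating $m!\,g_m=wD_j$ and applying \eqref{eq:lower} to $g$, we obtain
\begin{equation}\label{eq:lowerw}
\frac{m!\,M_m(g)}{|D_j|}\le Cn^2\bigl(|\dot w|+n|w|\bigr).
\end{equation}

\begin{thm}\label{thm:cond}
For any real $a_1,\dots,a_n$ and $0\le m\le n$,
\[
\frac{M_m(p)}{Cn^3}\le\kappa(p_m)\le(1+en)M_m(p).
\]
If the $a_i$ are distinct and $m<n$, then also $m!\,M_m(g)/|D_j|\le Cn^3\kappa(w_{j,m})$, where $g=p/(x-a_j)$.
\end{thm}

Combining this with Theorems \ref{thm:product} and \ref{thm:weights}, we have our main result.

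\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold whenever $Cn^4u\le1$.
\begin{enumerate}
\item[(a)] For real $a_1,\dots,a_n$ in bit-reversed order, the update \eqref{eq:update} computes every coefficient of $p$ with
\[
|\hat p_m-p_m|\le Cn^{11/2}u\,\kappa(p_m).
\]
\item[(b)] For distinct real grid points in bit-reversed order and any real $\xi$, Fornberg's algorithm, the method of partial products, and composite deflation each compute every weight with
\[
|\hat w_{j,m}-w_{j,m}|\le Cn^7u\,\kappa(w_{j,m}).
\]
\item[(c)] Bit reversal followed by composite deflation inverts a Vandermonde matrix of order $n$ with distinct real nodes in $O(n^2)$ operations. Each entry $y$ of the inverse has error at most $Cn^7u\,\kappa(y)$.
\end{enumerate}
\end{thm}

Part (c) is the case $\xi=0$ of part (b) without the factor $m!$. Forming $p$ takes $O(n^2)$ operations, and each $g$ and $D_j$ takes $O(n)$ more. Since the ordering does not depend on $\xi$, part (b) applies to all rows of a spectral differentiation matrix of any order.

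Part (a) has a backward form. For $m<n$, Euler's identity $\sum a_i\,\partial p_m/\partial a_i=(n-m)p_m$ gives $\kappa(p_m)\le2n\max_i|a_i\,\partial p_m/\partial a_i|$. As $p_m$ is affine in each root, $\hat p_m$ is the exact coefficient for data in which one root has changed by a relative amount of at most $Cn^{13/2}u$. The perturbation may depend on $m$.

Part (b) remains true if $\kappa$ is defined by relative changes in the grid points $x_i$ instead of the offsets $a_i$. Indeed, $w$ is homogeneous of degree $-m$ in the offsets, so $\dot w=mw+2\sum_{a_i>0}a_i\,\partial w/\partial a_i$. If $\xi\ge0$, then $a_i\le x_i$ in this sum, and \eqref{eq:lowerw} gives the claim. For $\xi<0$, use the negative offsets.

\subsection{Other orderings}

We now show that the theorem fails for the customary orderings. Let $n=3N$ with $N$ large, let $\xi=0$, and take the nodes
\[
A_+=\{1+iN^{-3}:1\le i\le N\},\qquad A_-=\{-1-iN^{-3}:1\le i\le2N\}.
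\]
The maximum of $|x-1||x+1|^2$ on the unit circle is $16/(3\sqrt3)<3.08$. By \eqref{eq:perturb}, $\|p\|_1\le C\cdot3.08^N$. Theorem \ref{thm:cond} then bounds every $\kappa(p_m)$ by $3.08^{N+o(N)}$. The same bound holds for $\kappa(w_{j,m})|D_j|/m!$, because $\|g\|_1\le\sqrt{en}\,\|p\|_1$ and all gaps are at least $N^{-3}$.

If the nodes are arranged by value or by modulus, increasing or decreasing, the list begins or ends with at least $N$ consecutive nodes from $A_-$. Nearly the same is true of a Leja ordering, in which each node after the first maximizes the product of its distances to the earlier ones. Suppose that such a step picks a node of $A_-$ while $A_+$ is not exhausted, and that $k_\pm$ nodes have been taken from $A_\pm$. The product for the chosen node is at most $(2N^{-2})^{k_-}3^{k_+}$. The product for a remaining node of $A_+$ is at least
\[
2^{k_-}N^{-3k_+}\,k_+!\,2^{-k_+}\ge2^{k_-}N^{-2k_+}2^{-k_+}e^{-N}.
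\]
Hence $N^{2(k_--k_+)}\le(6e)^N$, and $k_-\le N+O(N/\log N)$. So the list ends with at least $N-o(N)$ nodes from $A_-$.

In every case we can cut the list after some position $k$ so that one side consists of $b\ge N-o(N)$ nodes of $A_-$. The polynomial of that side has modulus at least $2^b$ at $x=1$. The polynomial of the other side has modulus at least $2^{(3N-b)/2}$ at $x=\sqrt{-1}$. With $L=P_{\{1,\dots,k\}}$ and $R=p/L$, it follows that
\[
\|L\|_1\|R\|_1\ge4^{N-o(N)}.
\]

Let $L_i$ be the largest coefficient of $L$ in modulus. It is not the leading one, so it is the result of a rounded operation. Let that operation commit a relative error $u$, and let all others be exact. Then $\hat p-p=uL_ix^iR$, and some coefficient of this error has modulus at least $u\|L\|_1\|R\|_1/(n+1)^2$. For the weights at the last node $a_n$, each of the three methods of Section 3.2 then has the error $uL_ix^iR/(x-a_n)$ in $g$. Its largest coefficient obeys the same lower bound up to a factor $3$. Since $4/3.08>1.09^3$, we have the following theorem.

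\begin{thm}\label{thm:other}
Let $n=3N$ be large, and let the nodes $A_+\cup A_-$ be arranged monotonically by value, monotonically by modulus, or in a Leja ordering. There are rounding errors permitted by the standard model for which \eqref{eq:update} gives $|\hat p_m-p_m|\ge1.09^n\,u\,\kappa(p_m)$ for some $m$. The same holds for some weight $w_{n,m}$ at $\xi=0$, for each of the three methods of Section 3.2.
\end{thm}

\section{Conclusions}

For real data, sorting and bit reversal make the usual algorithms for polynomial coefficients and finite difference weights stable in every computed entry. Deflation need not be avoided. If the product is formed in this order and the division proceeds from both ends, it is stable too, and it inverts real Vandermonde matrices in quadratic time. The choice of ordering matters, since in the worst case the Leja ordering and the monotone orderings lose a number of digits proportional to $n$.

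Two questions remain. The powers of $n$ in Theorem \ref{thm:main} come from chaining several worst-case estimates, and the true ones are probably much smaller. Also, both inequalities of Section 2 rest on the roots being real. We do not know whether every list of complex roots has an ordering with polynomial growth.

\end{document}
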